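\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}
\title{Optimal Scalar Lossy Source Codes with Side Information at the Decoder: High-Resolution Formulas and Periodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scalar codes for a real source under squared error, when the decoder observes the source in additive noise with a log-concave density. For every source with a density and a finite moment of order above two, we determine the distortion of the best code with $M$ messages up to a factor $1+o(1)$ as $M\to\infty$. The formula is uniform in the noise, and the encoder is unrestricted. We then give a necessary and sufficient condition for the optimal density of quantization levels to be periodic, with period equal to the distance at which labels can be reused. The condition holds for all log-concave sources, which proves the periodicity conjecture of Nayak, Chen and Tuncel for these sources. It fails for some symmetric unimodal sources. For log-concave sources we also find the high-resolution distortion with entropy coding and, when the side information is sufficiently accurate, over a Gaussian channel. Finally, for Gaussian noise of vanishing variance and every sufficiently large fixed $M$, we prove that uniform quantization modulo $M$ attains the exact optimum over all encoders.
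\end{abstract}

\section{Introduction}

The Wyner--Ziv (WZ) rate-distortion function \cite{WZ} is approached by long block codes. When no delay is allowed, the usual design quantizes each sample and reuses the labels periodically. This is the one-dimensional case of nested lattice coding \cite{ZSE}, \cite{Ser}, whose gap to the WZ bound in a fixed dimension grows with the rate \cite{LCLX}. Label reuse also emerges in trained compressors \cite{OBE} and in numerically optimized analog mappings \cite{AVRR}. A high-resolution theory is available if an ideal Slepian--Wolf code follows the quantizer \cite{RRAG}, but then the binning is done by a long block code. Design algorithms and high-rate approximations for scalar quantizers appear in \cite{TLB}. In \cite{NT} and \cite{CT}, the high-resolution approximation was combined with a decodability constraint, and the best density of levels was conjectured to be periodic. The conjecture was verified in \cite{CT} for high correlation. We take the constraint to mean that cells with a common label are at least a given distance apart, and we take the period to be that distance.

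These works analyze particular families of codes. The cells of a general encoder are arbitrary sets, so optimality requires a converse of a different kind. Reani and Merhav \cite{RM} derived converses for all scalar encoders on finite alphabets from the generalized data processing theorem of Ziv and Zakai \cite{ZZ73}. Their bounds improve on the WZ bound, but leave a gap to the performance of the modulo encoder. They proposed variable-rate coding and noisy links as the next problems. Their general capacity bound treats each value of the side information separately. It therefore holds also for an encoder that sees the side information, and cannot measure the cost of not seeing it.

In this paper we obtain converses that match the best codes, for real sources, squared error and additive log-concave noise. We examine the decoder rather than the encoder. Each message selects an estimator of the source from the side information, and we show that an estimator can be very accurate only near a well-separated set of points. This has the following consequences.
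\begin{itemize}
\item For a source density with a finite moment of order above two, the optimal high-resolution distortion is a Bennett integral minimized under a sliding-window constraint (Theorem \ref{t:main}). The decodability constraint is derived, not assumed.
\item The minimizer is periodic exactly when the source can be enclosed in a random window that is independent of its residue modulo the window length. Every log-concave source has this property (Theorem \ref{t:per}).
\item For log-concave sources, the same window gives the optimal high-resolution performance with entropy coding (Theorem \ref{t:ent}) and, for weak noise, over a Gaussian link (Theorem \ref{t:awgn}).
\item For Gaussian noise of vanishing variance, the modulo encoder is exactly optimal at every fixed rate above an absolute threshold, for every source density (Theorem \ref{t:exact}).
\end{itemize}
The two-point inequality with which we start is classical in estimation theory; see \cite{ZZ69} and, for its use against superefficient estimators, \cite{BL}. The proof of Theorem \ref{t:exact} first localizes the minimizers and then uses convexity, a pattern familiar from one-dimensional crystallization \cite{GR}.

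Section 2 contains the model and the theorems. Section 3 works out three examples, and Section 4 lists what remains open. The longer proofs are in the appendices.

\section{Problem Formulation and Results}

Logarithms are natural, $h$ is differential entropy and $\varphi$ is the standard normal density. We take $x\bmod a\in[0,a)$, $(t)_+=\max\{t,0\}$ and $\dist(x,\emptyset)=\infty$. We write $\E[U;A]$ for $\E[U1_A]$. All maps are Borel.

The source $X$ has a fixed density $p$ on $\R$. The decoder observes $Y=X+N$, where $N$ is independent of $X$. \emph{Throughout, $N$ has a log-concave density $q$.} A scalar code consists of an encoder $Z=f(X)$ taking at most $M$ values and a decoder $\hat X=g(Z,Y)$. The optimal distortion is
\[
D(M)=\inf_{f,g}\E(X-\hat X)^2 .
\]
The noise may depend on $M$. It will enter through the overlap
\[
\omega(s)=\int\min\{q(v),q(v+s)\}\,dv,\qquad s\ge0 .
\]
This function is continuous, equals $1$ only at $0$, and tends to $0$. It is log-concave by Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Pre}. Hence, for each real $M>1$, there is a unique \emph{reuse distance} $L=L(M,q)$ with
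\begin{equation}\label{e:L}
\omega(L)=M^{-2},
\end{equation}
and we have
\begin{equation}\label{e:lc}
\omega(tL)\ge M^{-2t}\quad(0\le t\le1),\qquad \omega(tL)\le M^{-2t}\quad(t\ge1).
\end{equation}
For Gaussian noise of variance $\sigma^2$, $L=(4+o(1))\sigma\sqrt{\ln M}$. For the Laplace density $e^{-|v|/\sigma}/(2\sigma)$, $L=4\sigma\ln M$.

The \emph{risk} of an estimator $\gamma:\R\to\R$ is $r(x)=\E(x-\gamma(x+N))^2$. Since $(x-c)^2+(x+s-c)^2\ge s^2/2$ for every $c$, integration against the smaller of the two densities of $Y$ gives
\begin{equation}\label{e:two}
r(x)+r(x+s)\ge\tfrac12s^2\omega(s).
\end{equation}
Put
\[
K=\ln M,\qquad \epsilon=\frac{\ln(2K)}{\ln M},\qquad \ell=(1-\epsilon)L,\qquad \tau=\frac{K\ell}{M},\qquad \beta=M^{-6K/M}.
\]
Both $\ell/L$ and $\beta$ tend to $1$ as $M\to\infty$.

\begin{lemma}\label{l:levels}
Let $M$ exceed an absolute constant. For every estimator there is a set $C\subset\R$, whose points are at least $\ell$ apart, such that
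\[
r(x)\ge\beta\min\{\dist(x,C)^2,\tau^2\}\qquad\text{for all }x.
\]
\end{lemma}

\begin{proof}
Let $\Omega=\{r<\tau^2\}$. If two points of $\Omega$ are at distance $t\ell$ with $t\le1$, then (\ref{e:lc}) and (\ref{e:two}) give
\[
tM^{-(1-\epsilon)t}<2K/M .
\]
The left side is log-concave in $t$. It equals $2K/M$ at $t=1$, and it exceeds $2K/M$ at $t=3K/M$ for large $M$. Thus any two points of $\Omega$ are less than $3\tau$ or more than $\ell$ apart. As $6\tau<\ell$, the set $\Omega$ splits into clusters whose closed convex hulls have length at most $3\tau$ and are at least $\ell$ apart.

Let $[a,b]$ be such a hull, and let $k(y)=\min\{q(y-a),q(y-b)\}$. Then $q(y-x)\ge k(y)$ for $x\in[a,b]$, and $\int k\ge\omega(3\tau)\ge\beta$. Let $c$ be the mean of $\gamma$ under the normalized weight $k$. It exists because $r$ is finite somewhere on $[a,b]$. Jensen's inequality gives $r(x)\ge\beta(x-c)^2$ on $[a,b]$, and this remains true when $c$ is projected onto $[a,b]$. Let $C$ consist of these projected points. Outside $\Omega$ we have $r\ge\tau^2$.
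\end{proof}

For a code, let $r_z$ be the risk of $g(z,\cdot)$ and let $C_z$ be the set given by the lemma. We call the points of the sets $C_z$ the \emph{levels} of the code. A window of length $\ell$ contains at most $M$ levels. In the other direction, a slightly larger separation makes decoding errors negligible.

\begin{lemma}\label{l:dec}
Fix $\eta\in(0,1]$ and let $L'=(1+\eta)L$. The following hold as $M\to\infty$, uniformly in $q$.

(a) There is an interval $J$ of length $L'$, with midpoint $n_0$, such that
\[
\E[(|N-n_0|+2L')^2;N\notin J]=o(L^2/M^2).
\]

(b) Partition $\R$ into labeled intervals of length at most $L'$, so that intervals with equal labels are more than $L'$ apart. Let $m(x)$ be the midpoint of the interval containing $x$. From the label and $Y$, a decoder can achieve distortion at most $\E(X-m(X))^2+o(L^2/M^2)$.
\end{lemma}

Appendix A contains the proof.

\subsection{The high-resolution formula for fixed-rate coding}

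Call $\lambda\ge0$ \emph{$L$-admissible} if $\int_x^{x+L}\lambda\le1$ for every $x$, and define
\begin{equation}\label{e:B}
B(L)=\inf\Big\{\int_{\{p>0\}}\frac{p(x)}{\lambda(x)^2}\,dx:\ \lambda\text{ is $L$-admissible}\Big\}.
\end{equation}
The choice $\lambda=1/L$ gives $B(L)\le L^2$, and H\"older's inequality on one window gives $B(L)>0$.

\begin{theorem}\label{t:main}
Suppose that $\E|X|^{2+\delta}<\infty$ for some $\delta>0$.

(a) As $M\to\infty$, uniformly over all log-concave noise densities,
\begin{equation}\label{e:main}
D(M)=(1+o(1))\,\frac{B(L)}{12M^2}.
\end{equation}

(b) The infimum (\ref{e:B}) is attained by a function $\lambda_L$ that is unique a.e.\ on $\{p>0\}$. Suppose that $L\to L_0\in(0,\infty)$, and consider any codes with distortion $(1+o(1))D(M)$. Then the absolutely continuous part of every vague limit of $M^{-1}\sum_z\sum_{c\in C_z}\delta_c$ has density $\lambda_{L_0}$ a.e.\ on $\{p>0\}$. Moreover, for every Borel set $A$,
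\[
M^2\,\E[(X-\hat X)^2;X\in A]\to\frac1{12}\int_A\frac{p}{\lambda_{L_0}^2}.
\]
\end{theorem}

The proof is in Appendix B. By part (b), $\lambda_L$ is the level density of every asymptotically optimal sequence of codes. It is therefore the object of the periodicity conjecture.

\subsection{Periodicity of the optimal level density}

Define the folded density and, where it is positive, the conditional distribution function of $X$ given its residue:
\[
p_L(x)=\sum_{k\in\mathbb Z}p(x+kL),\qquad S(x)=\frac{\sum_{k\ge0}p(x-kL)}{p_L(x)} .
\]
On $[0,L)$, $p_L$ is the density of $X\bmod L$.

\begin{theorem}\label{t:per}
For any density $p$ and any $L>0$, the following are equivalent.

(a) The infimum $B(L)$ is attained by a function of period $L$.

(b) The function $S$ agrees a.e.\ on $\{p_L>0\}$ with a nondecreasing function.

(c) One can couple $X$ with a random variable $W$, independent of $X\bmod L$, so that $W\le X<W+L$.

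When they hold, $B(L)=(\int_0^Lp_L^{1/3})^3$, and it is attained by $\lambda^*=p_L^{1/3}/\int_0^Lp_L^{1/3}$. If $p$ is log-concave, they hold for every $L$.
\end{theorem}

\begin{proof}
(b)$\Rightarrow$(c). Let $F$ be a right-continuous nondecreasing version of $S$. For a.e.\ $x$ with $p_L(x)>0$, $S(x+kL)$ tends to $1$ as $k\to\infty$ and to $0$ as $k\to-\infty$. So $F$ is a distribution function. Draw $W\sim F$ independently of $\Theta=X\bmod L$. The point of $[W,W+L)$ that is congruent to $\Theta$ has density
\[
p_L(x)\,[F(x)-F(x-L)]=p(x)\quad\text{a.e.}
\]
This is the required coupling.

(c)$\Rightarrow$(a). Given $W$, the density of $X$ is $p_L$ restricted to $[W,W+L)$. For admissible $\lambda$, H\"older's inequality gives
\[
\int\frac p{\lambda^2}=\E\int_W^{W+L}\frac{p_L}{\lambda^2}\ge\Big(\int_0^Lp_L^{1/3}\Big)^3,
\]
with equality for $\lambda^*$.

(a)$\Rightarrow$(b). By H\"older's inequality, $\lambda^*$ is the best admissible function of period $L$. By (a), it is optimal. For admissible $\lambda$, differentiate the objective along $(1-t)\lambda^*+t\lambda$ at $t=0^+$. Convexity and monotone convergence justify this, and we get $\int p(\lambda-\lambda^*)/(\lambda^*)^3\le0$. Equivalently,
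\begin{equation}\label{e:kkt}
\int_{\{p_L>0\}}\frac{p}{p_L}\,\lambda\le1 .
\end{equation}
For $u<v$, the points $u-kL$ $(k\ge0)$ and $v+kL$ $(k\ge1)$ are at least $L$ apart. Averaging their counting measure over shifts in $[0,t]$ gives an admissible $\lambda$. Set $S=0$ where $p_L=0$, and let $u,v\in\{p_L>0\}$ be Lebesgue points of $S$ and of $1_{\{p_L>0\}}$. As $t\to0$, (\ref{e:kkt}) becomes $S(u)+1-S(v)\le1$. This proves (b).

Finally, let $p$ be log-concave. For $u<v$, $j\ge0$ and $k\ge1$,
\[
p(u-jL)\,p(v+kL)\le p(v-jL)\,p(u+kL),
\]
because the two pairs of arguments have the same sum and the first pair encloses the second. Summing over $j$ and $k$ gives $S(u)(1-S(v))\le S(v)(1-S(u))$, that is, $S(u)\le S(v)$.
\end{proof}

\begin{corollary}\label{c:per}
For a log-concave source, the optimal level density is proportional to the periodic function $p_L^{1/3}$ on $\{p>0\}$. As $M\to\infty$, uniformly over log-concave noise densities,
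\[
D(M)=\frac{1+o(1)}{12M^2}\Big(\int_0^Lp_L^{1/3}\Big)^3 .
\]
\end{corollary}

This is the Panter--Dite formula for $X\bmod L$. To first order, no encoder improves on folding the source and applying an ordinary quantizer.

\subsection{Entropy coding and noisy links}

Property (c) is also useful for other links. Revealing the window to the decoder tells it nothing about the residue, yet it makes $Y$ almost useless.

\begin{lemma}\label{l:fold}
Let $p$ be log-concave and let $M$ be as in Lemma \ref{l:levels}. Let $a>0$ and $t=Ka/M$ satisfy $a+2t<\ell$. Take $W$ from Theorem \ref{t:per}(c) with period $a$. Let $O$ be a real or discrete observation such that $N$ is independent of $(X,W,O)$. Then every decoder satisfies
\[
\E(X-g(O,Y))^2\ge\beta\inf_{c(\cdot,\cdot)}\E\min\{(X-c(O,W))^2,t^2\}.
\]
\end{lemma}

\begin{proof}
The left side is $\E r_O(X)$, where $r_o$ is the risk of $g(o,\cdot)$. At most one level of $g(o,\cdot)$ lies in $[w-t,w+a+t]$, and $t\le\tau$. So for each $(o,w)$ there is a number $c$ with $r_o(x)\ge\beta\min\{(x-c)^2,t^2\}$ on $[w,w+a)$. Hence
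\[
\E[r_O(X)\mid O,W]\ge\beta\inf_{c\in\R}\E[\min\{(X-c)^2,t^2\}\mid O,W].
\]
The infimum may be restricted to rational $c$, so it is approached by measurable functions of $(O,W)$.
\end{proof}

Let $D_H(M)$ be the least distortion when $Z=f(X)$ takes countably many values and $H(Z)\le\ln M$. The entropy is unconditional, so no Slepian--Wolf code is involved.

\begin{theorem}\label{t:ent}
Let $p$ be log-concave. As $M\to\infty$, uniformly over log-concave noise densities,
\[
D_H(M)=(1+o(1))\,\frac{e^{2h(X\bmod L)}}{12M^2}.
\]
\end{theorem}

Next, let the encoder send a real number $T=f(X)$ with $\E T^2\le P$. The decoder observes $Y$ and $O=T+V$, where $V$ is standard normal and independent of $(X,N)$. Let $D_G(P)$ be the least distortion.

\begin{theorem}\label{t:awgn}
Let $p$ be log-concave, and define $L$ by $\omega(L)=1/P$. Suppose that $P\to\infty$ and that the log-concave noise varies so that $L\to0$. Then
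\[
D_G(P)=(1+o(1))\,\frac{3L^2}{4\pi^2P}.
\]
\end{theorem}

These theorems are proved in Appendices C and D. The codes that approach Theorem \ref{t:awgn} fold the source and compand the residue toward a semicircle law. That law is the known minimizer of the integral of the cubed density at a given variance \cite{LYZ}. A linear sawtooth, the scalar form of modulo-lattice modulation \cite{KZ}, gives $1/12$ in place of $3/(4\pi^2)$ in the same construction.

\subsection{Exact optimality of the modulo encoder}

So far the rate has tended to infinity. We now fix it. Quantization errors and decoding errors then both contribute to the limiting distortion, and neither can be neglected.

\begin{theorem}\label{t:exact}
There is an absolute constant $M_0$ such that, for every integer $M\ge M_0$, there are $a_M,d_M>0$ with the following property. Let $X$ have any density, and let $N$ be Gaussian with variance $\sigma^2$. Then
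\[
\lim_{\sigma\to0}\frac{D(M)}{\sigma^2}=d_M,
\]
and this limit is attained by the encoder $f(x)=\lfloor x/(\sigma a_M)\rfloor\bmod M$. As $M\to\infty$,
\begin{equation}\label{e:dM}
d_M=\frac{4\ln M+\ln\ln M+\ln(18\pi)+2+o(1)}{3M^2}.
\end{equation}
\end{theorem}

The proof rests on the exact solution of an extremal problem for a single estimator, given in Appendix E.

\begin{lemma}\label{l:cry}
Let $N$ be standard normal. For every sufficiently small $\mu>0$ there are $\kappa>0$ and $0<a<s$, with $a$ and $s$ continuous in $\mu$, such that:

(i) Every estimator satisfies $\int_I(\mu-r)_+\le\kappa|I|+C_\mu$ on every bounded interval $I$, where $C_\mu$ depends only on $\mu$.

(ii) Some estimator has a bounded risk of period $s$ with $\int_0^a(\mu-r)=\kappa s$.

(iii) As $\mu\to0$, we have $a\to0$, $s\to\infty$ and
\[
s\varphi(s/2)=\Big(\frac2{3\pi}+o(1)\Big)\frac{a^2}{s^2},\qquad
\mu-\frac{\kappa s}a=\frac{a^2}{12}\Big(1+\frac{8+o(1)}{s^2}\Big).
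\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:exact}]
The ratio $s/a$ is continuous and tends to infinity as $\mu\to0$. So for each large $M$ we can choose $\mu$ with $s/a=M$, and $\mu\to0$ as $M\to\infty$. Put $a_M=a$ and $d_M=\mu-M\kappa$.

Center the noise and measure everything in units of $\sigma$. The distortion of any code is then at least
\[
\E\min_zr_z(X/\sigma)\ge\mu-\sum_z\E\big(\mu-r_z(X/\sigma)\big)_+ .
\]
Each function $x\mapsto(\mu-r_z(x/\sigma))_+$ is bounded by $\mu$. By (i), its average on any fixed interval is at most $\kappa+O(\sigma)$, uniformly in the decoder. Approximating $p$ in $L^1$ by nonnegative step functions, we see that each expectation is at most $\kappa+o(1)$. Hence $\liminf D(M)/\sigma^2\ge d_M$.

For the modulo encoder, take $\gamma$ from (ii) and decode the label $z$ by $\gamma(y-za)+za$. The conditional distortion given the source is a bounded function of period $a$, with mean $\mu-\kappa s/a=d_M$. Its expectation at $X/\sigma$ tends to this mean.

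By (iii), $s\varphi(s/2)=(2/(3\pi)+o(1))M^{-2}$. Taking logarithms gives
\[
s^2=16\ln M+4\ln\ln M+4\ln(18\pi)+o(1).
\]
Also by (iii), $d_M=(s^2+8+o(1))/(12M^2)$. This proves (\ref{e:dM}).
\end{proof}

\section{Applications}

\subsubsection*{Example 1}
Let $X$ be standard normal and let $N$ be Gaussian with variance $\sigma^2$. The WZ distortion at rate $\ln M$ is $\sigma^2/((1+\sigma^2)M^2)$. Corollary \ref{c:per} and Theorem \ref{t:ent} give the high-resolution scalar optimum for all $\sigma$ at once, with $p_L$ the wrapped normal density. The two extremes are
\[
M^2D(M)\sim\begin{cases}\frac43\,\sigma^2\ln M,&\sigma^2\ln M\to0,\\[2pt]
\frac{\sqrt3\,\pi}{2},&\sigma^2\ln M\to\infty .\end{cases}
\]
In the first case the best scalar code loses a factor $\frac43\ln M$ relative to the WZ bound, with or without entropy coding. An encoder that saw $Y$ would lose only a constant factor. In the second case, which includes every fixed $\sigma$, the side information gives no first-order gain to any scalar code. Over the Gaussian link, $D_G(P)\sim6\sigma^2\ln P/(\pi^2P)$ when $\sigma^2\ln P\to0$.

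\subsubsection*{Example 2}
Log-concavity cannot be replaced by symmetry and unimodality. Let $L=1$ and $p\propto1_{[-2,2]}+1_{[-1/4,1/4]}$. Then $S=1/4$ on $(-7/4,-5/4)$ and $S=1/5$ on $(-5/4,-1)$, so condition (b) of Theorem \ref{t:per} fails.

For general sources the loss is unbounded. Let $p$ be uniform on the union of the intervals $2jL+[jL/k,(j+1)L/k]$, $0\le j<k$. Here $p_L=1/L$, so the best level density of period $L$ has value $L^2$. The function equal to $k/L$ on these intervals and to $0$ elsewhere is admissible, and has value $L^2/k^2$.

\subsubsection*{Example 3}
For the finite alphabets and Hamming distortion of \cite{RM}, there is an elementary analogue of Theorem \ref{t:per}. Given $y$, a decoder has at most $M$ possible outputs. So the probability of correct reconstruction is at most the sum, over $y$, of the $M$ largest values of $p(\cdot,y)$. If each $p(\cdot,y)$ is unimodal, these values occur at consecutive symbols. The modulo encoder gives them distinct labels, and therefore attains the bound.

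The Gaussian-like channel of \cite{RM} is an exponential family with natural parameter proportional to $x$, so $p(y|x)$ is log-concave in $x$. Thus, for the uniform source, the upper end of the performance range reported there for this channel is the exact optimum.

\section{Future Directions}

We have not computed $M_0$, and we do not know whether Theorem \ref{t:exact} holds for all $M\ge2$ or for non-Gaussian noise. Theorem \ref{t:awgn} is proved only for $L\to0$, although Lemma \ref{l:fold} does not need this restriction. We have no formula for entropy coding of sources that violate the condition of Theorem \ref{t:per}. Finally, the construction of the independent window uses the order of the real line, and it is unclear what should replace it for vectors.

\section*{Appendix A - Proof of Lemma \ref{l:dec}}

Since $q$ is unimodal, for each $s>0$ there is $v_0$ such that $q(v)\le q(v+s)$ for $v<v_0$ and $q(v)\ge q(v+s)$ for $v>v_0$. Hence $\omega(s)=\Pr\{N\notin[v_0,v_0+s]\}$. By (\ref{e:lc}), there are intervals $J_k$ of length $kL'$ with $\Pr\{N\notin J_k\}\le M^{-2k(1+\eta)}$. For $M\ge2$, each of them meets $J=J_1$. If $N\notin J$, then almost surely $N\in J_{k+1}\setminus J_k$ for some $k\ge1$, and then $|N-n_0|\le(k+2)L'$. The expectation in (a) is thus at most
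\[
L'^2\sum_{k\ge1}(k+4)^2M^{-2k(1+\eta)}=o(L^2/M^2).
\]

For (b), the interval $Y-J$ meets at most one cell with the received label. The decoder outputs the midpoint of that cell, or $Y-n_0$ if there is none. If $N\in J$, the output is $m(X)$. In all cases the error is at most $|N-n_0|+2L'$, so (a) applies. \qed

\section*{Appendix B - Proof of Theorem \ref{t:main}}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

To prove uniformity, it suffices to treat sequences $(M,q)$ with $M\to\infty$ and $L\to L_0\in[0,\infty]$. Put $\theta=L$ if $L_0=0$, and $\theta=1$ otherwise. We first show that
\begin{equation}\label{e:three}
\frac{12M^2D(M)}{\theta^2}\to
\begin{cases}1,&L_0=0,\\ B(L_0),&0<L_0<\infty,\\ (\int p^{1/3})^3,&L_0=\infty .\end{cases}
\end{equation}

\paragraph{Converse.}
Take any codes, and let $\nu_M=(\theta/M)\sum_z\sum_{c\in C_z}\delta_c$. Every half-open interval of length $\ell$ has mass at most $\theta$, so these measures are locally bounded. Pass to a subsequence with a vague limit $\nu$, and let $\lambda$ be the density of its absolutely continuous part. In the three cases, respectively, $\lambda\le1$, $\lambda$ is $L_0$-admissible, and $\int\lambda\le1$.

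Let $e_M=(M/\theta)^2\min_zr_z$, and fix $0<v\le b$. Since $M\tau/\theta\to\infty$, Lemma \ref{l:levels} gives, for large $M$,
\[
\min\{e_M(x),b^2\}\ge\beta\Big[v^2-\sum_z\sum_{c\in C_z}\big(v^2-(M/\theta)^2(x-c)^2\big)_+\Big].
\]
Each summand has integral $\frac43v^3\theta/M$ and is supported within $v\theta/M$ of $c$. So any weak-$*$ limit $e\in L^\infty$ of the left side satisfies
\[
\int_Ie\ge v^2|I|-\tfrac43v^3\nu(I)
\]
for every compact interval $I$. By differentiation of measures, $e\ge v^2-\frac43v^3\lambda$ a.e., simultaneously for all rational $v\le b$. Thus, for every Borel set $A$,
\[
\liminf\int_Ap\,e_M\ge\int_Ap\,\max_{0\le v\le b}\big(v^2-\tfrac43v^3\lambda\big).
\]
As $b\to\infty$, the maximum increases to $1/(12\lambda^2)$. Therefore
\begin{equation}\label{e:loc}
\liminf\,(M/\theta)^2\,\E[(X-\hat X)^2;X\in A]\ge\frac1{12}\int_A\frac p{\lambda^2}.
\end{equation}
Taking $A=\R$, and using H\"older's inequality when $L_0=\infty$, gives the lower bounds in (\ref{e:three}).

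\paragraph{Achievability.}
If $L_0=\infty$, ignore $Y$. Under our moment assumption, the best ordinary $M$-level quantizer has distortion $(1+o(1))(\int p^{1/3})^3/(12M^2)$ \cite[Theorem 6.2]{GL}.

If $L_0=0$, use cells of length $(1+2\eta)L/M$, labeled cyclically. Lemma \ref{l:dec} gives distortion at most $((1+2\eta)^2+o(1))L^2/(12M^2)$. Now let $\eta\to0$.

Let $0<L_0<\infty$, and take an admissible $\lambda_0$ that nearly attains $B(L_0)$. After truncating it and mixing it with a small multiple of $1/L_0$, we may assume that it is bounded above and away from zero. Put $t=1+2\eta$ and $\lambda(x)=\lambda_0(x/t)/t$. This function is $tL_0$-admissible. Also, $\int p/\lambda^2\to\int p/\lambda_0^2$ as $\eta\to0$, by continuity of dilations in $L^1$.

Divide $\R$ into consecutive cells of $\lambda$-mass $1/M$ and label them cyclically. Cells with equal labels are at least $tL_0-O(1/M)>L'$ apart, so Lemma \ref{l:dec} applies. The functions $M^2(x-m(x))^2$ are uniformly bounded, and their average over a cell of length $\Delta$ is $(M\Delta)^2/12$. For the cell containing a Lebesgue point $x$ of $\lambda$, $M\Delta\to1/\lambda(x)$. These functions therefore converge weak-$*$ to $1/(12\lambda^2)$, and $12M^2\E(X-m(X))^2\to\int p/\lambda^2$. This proves (\ref{e:three}). If $\lambda_0$ has period $L_0$ and unit mass per period, the encoder just constructed is periodic.

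\paragraph{Conclusion.}
To obtain (\ref{e:main}), we must check that $B(L_n)/\theta_n^2$ has the limit in (\ref{e:three}) whenever $L_n\to L_0$. Any pair $(M,L)$ can be realized by scaling the noise. Apply the middle case of (\ref{e:three}) with $L$ held at $L_n$, and choose $M_n\ge n$ so large that $12M_n^2D(M_n)/B(L_n)\to1$. Then (\ref{e:three}), applied to the sequence $(M_n,L_n)$, gives the required limit. This proves (a).

For asymptotically optimal codes with $0<L_0<\infty$, (\ref{e:loc}) shows that every subsequential $\lambda$ attains $B(L_0)$. In particular, a minimizer exists. It is unique on $\{p>0\}$ by strict convexity. Applying (\ref{e:loc}) to $A$ and to its complement gives the last assertion of (b). \qed

\section*{Appendix C - Proof of Theorem \ref{t:ent}}
\renewcommand{\theequation}{C.\arabic{equation}}
\setcounter{equation}{0}

We use two classical facts about a fixed real variable $U$ with a density, finite $h(U)$ and finite $H(\lfloor U\rfloor)$. First, $H(\lfloor mU\rfloor)-\ln m\to h(U)$ as $m\to\infty$ \cite{Ren}. Second, the least distortion of an ordinary quantizer with output entropy at most $R$ is
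\begin{equation}\label{e:GP}
(1+o(1))\,e^{2h(U)-2R}/12\qquad(R\to\infty)
\end{equation}
\cite{GLL}. The lower bound in (\ref{e:GP}) also holds for a quantizer drawn independently of $U$, with averaged entropy and distortion. Indeed, for fixed $\eta>0$, the tangent to $(1-\eta)e^{2h(U)-2R}/12$ at a sufficiently large rate lies below the optimal distortion at all rates $R\ge0$.

A log-concave density is bounded, unimodal, continuous a.e., and has exponential tails. By dominated convergence, $h(X\bmod a)$ is continuous in $a$. It tends to $h(X)$ as $a\to\infty$, since
\[
0\le h(X)-h(X\bmod a)\le H(\lfloor X/a+1/2\rfloor)\to0 .
\]
Comparing a Riemann sum with its integral gives
\begin{equation}\label{e:flat}
|ap_a(x)-1|\le2a\sup p .
\end{equation}
In particular, $h(X\bmod a)-\ln a\to0$ as $a\to0$. As before, we may assume that $L\to L_0\in[0,\infty]$.

\paragraph{Achievability.}
For $L_0=0$, use the fixed-rate code with $\lfloor M\rfloor$ labels. For $L_0=\infty$, ignore $Y$ and use (\ref{e:GP}). Otherwise, let $a=(1+2\eta)L_0$ and $m=\lfloor(1-\eta)Mae^{-h(X\bmod a)}\rfloor$, and send $Z=\lfloor mX/a\rfloor\bmod m$. By the first fact, $H(Z)\le\ln M$ for large $M$. By Lemma \ref{l:dec}, the distortion is at most $(1+o(1))a^2/(12m^2)$. Now let $\eta\to0$.

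\paragraph{Converse.}
Fix $a<L_0$ if $L_0>0$, and put $a=(1-\eta)L$ if $L_0=0$. Let $\Theta=X\bmod a$. Since $e^{2h(\Theta)}\le a^2$, it suffices to consider codes with distortion $D\le a^2/M^2$. Lemma \ref{l:fold} gives $c=c(Z,W)$ with
\[
\E\min\{(X-c)^2,t^2\}\le D+o(a^2/M^2),\qquad t=Ka/M .
\]
Let $\mathcal E$ be the event that $|X-c|>t$ or $\dist(X,a\mathbb Z)\le t$. By Markov's inequality and (\ref{e:flat}), $\Pr(\mathcal E)=O(K^{-2})$.

Given $W$, the variable $\Theta$ keeps its law and determines $X$. We can therefore define a quantizer of $\Theta$ for each value of $W$. Off $\mathcal E$ it outputs $c\bmod a$, with error $|X-c|$. On $\mathcal E$ it uses a uniform quantizer of $[0,a)$ with $\lceil M\rceil$ cells. Its average distortion is at most $D+o(a^2/M^2)$. Its average entropy is at most
\[
H(Z)+H(1_{\mathcal E})+\Pr(\mathcal E)\ln\lceil M\rceil\le\ln M+o(1),
\]
because $K=\ln M$.

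If $L_0>0$, (\ref{e:GP}) gives $\liminf12M^2D\ge e^{2h(\Theta)}$, and we let $a\uparrow L_0$. If $L_0=0$, then by (\ref{e:flat}) a cell of probability $\rho$ contributes at least $(1-o(1))a^2\rho^3/12$ to the distortion. By Jensen's inequality, $\sum\rho^3\ge e^{-2H}$, where $H$ is the output entropy. A second application, over $W$, gives $12M^2D\ge(1-o(1))a^2$. Now let $\eta\to0$. \qed

\section*{Appendix D - Proof of Theorem \ref{t:awgn}}

Put $M=\sqrt P$, and let $\psi(v)=\sqrt{(4-v^2)_+}/(2\pi)$. This density has variance $1$, and so $\int\psi^3=3/(4\pi^2)$.

\paragraph{Achievability.}
Choose a density $\psi_1$ on $[-2,2]$, continuous and positive there, with second moment below $1$ and with $\int\psi_1^3$ as close to $\int\psi^3$ as desired. Let $F$ be its distribution function. Put $a=(1+2\eta)L$ and
\[
\Theta=X\bmod a,\qquad T=MF^{-1}(\Theta/a),\qquad \hat\Theta=aF(O/M).
\]
By (\ref{e:flat}), the power constraint holds eventually. Since $F$ is Lipschitz, $|\hat\Theta-\Theta|\le a|V|\sup\psi_1/M$, and dominated convergence gives $(M/a)^2\E(\hat\Theta-\Theta)^2\to\int\psi_1^3$.

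Let $\hat X$ be the point congruent to $\hat\Theta$ in the half-open interval of length $a$ centered at $Y-n_0$. If $N\in J$ and $|\hat\Theta-\Theta|<\eta L/2$, then $\hat X-X=\hat\Theta-\Theta$. The second condition fails with probability exponentially small in $P$. The error is always at most $|N-n_0|+2L'$. By Lemma \ref{l:dec}(a), the distortion is at most $(\int\psi_1^3+o(1))a^2/P$.

\paragraph{Converse.}
Put $a=(1-\eta)L$ and $U=M(X-W)/a\in[0,M)$. By Lemma \ref{l:fold}, it suffices to show that every $\hat U=\hat U(O,W)$ satisfies
\[
\E\min\{(U-\hat U)^2,K^2\}\ge\frac3{4\pi^2}-o(1).
\]
Fix $b>0$ and put $b'=b+\sqrt{2\pi e}$. Condition on $W=w$ and $\lfloor T/b\rfloor=j$. Let $\rho>0$ be the probability of this $j$ given $w$. Let $d$ be the conditional value of the expectation above, and let $\vartheta=M\rho/b'$. The following information quantities are conditional, and the error terms are uniform in $(w,j)$.

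By (\ref{e:flat}), $h(U)\ge\ln(M\rho)-o(1)$. An input confined to an interval of length $b$ conveys at most $\ln(b'/\sqrt{2\pi e})$ nats through unit Gaussian noise \cite{McK}. Hence
\[
h(U|O)\ge\ln\vartheta+\tfrac12\ln(2\pi e)-o(1).
\]
For $0<s\le1$, we bound $h(U|O)$ above by the cross entropy with a mixture. The mixture gives weight $1-1/K$ to the normal law with mean $\hat U$ and variance $s^2$, and weight $1/K$ to the uniform law on $[0,M]$. For large $M$ we have $\ln(KM)\le\frac12\ln(2\pi s^2)+K^2/(2s^2)$ for all such $s$. Therefore
\[
h(U|O)\le\tfrac12\ln(2\pi s^2)+\frac d{2s^2}+o(1).
\]
Taking $s=\min\{\vartheta,1\}$ gives $d\ge\min\{\vartheta,1\}^2-o(1)$.

Let $v_j=jb/M$. The arithmetic-geometric mean inequality and $3\psi^2\le1$ give
\[
\min\{\vartheta,1\}^2\ge3\psi(v_j)^2-\frac{2\psi(v_j)^3}{\vartheta}
\ge\frac{3(4-v_j^2)}{4\pi^2}-\frac{2b'\psi(v_j)^3}{M\rho}.
\]
Average over $j$ and $w$. The mean of $v_j^2$ is at most $(1+b/M)^2$, and $(b/M)\sum_j\psi(v_j)^3\to\int\psi^3$. The mean of $d$ is thus at least $(9-6b'/b)/(4\pi^2)-o(1)$. Let $b\to\infty$, and then $\eta\to0$. \qed

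\section*{Appendix E - Proof of Lemma \ref{l:cry}}
\renewcommand{\theequation}{E.\arabic{equation}}
\setcounter{equation}{0}

Let $\Lambda$ be the large root of $\Lambda^3\varphi(\Lambda/2)=\mu$, and put $u=\mu^{3/2}\Lambda^{-2}$. Then $\Lambda^2\sim8\ln(1/\mu)$. All estimates are for $\mu\to0$ and are uniform in the other variables, including the period $k$ in Step 4.

\paragraph{Step 1: the set $\{r<\mu\}$ consists of short, distant intervals.}
By (\ref{e:two}), two points of this set at distance $s$ satisfy $s^2\omega(s)<4\mu$. Here $\omega(s)=2\Pr\{N>s/2\}$. The log-concave function $s^2\omega(s)$ equals $(9-o(1))\mu$ at $s=3\sqrt\mu$, and is of order $\mu e^{\Lambda/4}/\Lambda^2$ at $s=\Lambda-1$. So the distance is less than $3\sqrt\mu$ or more than $\Lambda-1$.

Suppose that $r(x'),r(x'')<\mu$ and $0<x''-x'<3\sqrt\mu$. For $x=tx'+(1-t)x''$ with $t\in[0,1]$,
\[
\varphi(y-x)\le e^{9\mu/8}\,[t\varphi(y-x')+(1-t)\varphi(y-x'')].
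\]
Hence $r\le17\mu$ on $[x',x'']$, and $r$ is continuous there and smooth in the interior. By Cauchy--Schwarz,
\begin{align*}
r''(x)&=\int\big[2+4(x-\gamma(y))(y-x)+(x-\gamma(y))^2((y-x)^2-1)\big]\varphi(y-x)\,dy\\
&\ge2-4\sqrt{r(x)}-r(x)>0 .
\end{align*}
So $r<\mu$ on $[x',x'']$. Thus $\{r<\mu\}$ is a union of intervals of length at most $3\sqrt\mu$ that are at least $\Lambda-1$ apart.

\paragraph{Step 2: arrays and their energy.}
An \emph{array} is a doubly infinite sequence of intervals, called cells, with centers $x_i$, lengths $a_i\in[0,3\sqrt\mu]$ and spacings $s_i=x_{i+1}-x_i\in[\Lambda-1,2\Lambda]$. Cells of length zero are allowed. We use the coordinates $\alpha_i,\xi_i$ defined by
\[
a_i=2\sqrt\mu\,\alpha_i,\qquad s_i=\Lambda+4\xi_i/\Lambda .
\]
For a set $A$, let
\[
c_A(y)=\min_c\int_A(x-c)^2\varphi(y-x)\,dx .
\]
This quantity increases with $A$, and every estimator satisfies $\int_Ar\ge\int_\R c_A$. Let $E_i=\int_{x_i}^{x_{i+1}}c_A(y)\,dy$, where $A$ is the union of all cells. Define $E_i^{(n)}$ in the same way, using only the $2n$ cells $i-n+1,\dots,i+n$.

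In passing from $n$ to $n+1$, we add two cells at distance at least $n(\Lambda-2)$ from $y$. The old minimizer $c$ can be taken within $O(n\Lambda)$ of these cells, and keeping it gives an upper bound. Since $e^{-(\Lambda-2)^2/2}=\mu^{4-o(1)}$, we obtain
\begin{equation}\label{e:far}
|E_i^{(n+1)}-E_i^{(n)}|\le\mu^{3n}\qquad(n\ge1).
\end{equation}
The same argument shows that $E_i^{(n)}\to E_i$ uniformly. In particular, $E_i$ is continuous in the array.

To estimate $E_i^{(1)}$, put $x_i=0$ and $s=s_i$. Let $w_j$, $\bar x_j$ and $v_j$ be the mass, mean and variance of cell $j$ under the weight $\varphi(y-x)\,dx$. The integrand of $E_i^{(1)}$ is
\begin{equation}\label{e:split}
w_iv_i+w_{i+1}v_{i+1}+\frac{w_iw_{i+1}}{w_i+w_{i+1}}(\bar x_{i+1}-\bar x_i)^2,
\end{equation}
where terms involving a cell of length zero are $0$. On these two cells, $\varphi(y-x)=\varphi(y-x_j)(1+O(\Lambda\sqrt\mu))$. So $w_j=a_j\varphi(y-x_j)$ and $v_j=a_j^2/12$ up to the same relative error, and $\bar x_{i+1}-\bar x_i=s+O(\sqrt\mu)$. Let $G_i\ge0$ be the integral of the last term of (\ref{e:split}). Since $\Lambda\mu^2=o(u)$,
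\begin{equation}\label{e:E1}
E_i^{(1)}=\frac{a_i^3+a_{i+1}^3}{24}+G_i+o(u).
\end{equation}
If $\alpha_i,\alpha_{i+1}\ge1/2$, the substitution $y=s/2+v/s$ gives
\begin{align}
G_i&=2\sqrt\mu\,s\varphi(s/2)\int_{-s^2/2}^{s^2/2}
\frac{(1+o(1))\,\alpha_i\alpha_{i+1}\,e^{-v^2/(2s^2)}}{\alpha_ie^{-v/2}+\alpha_{i+1}e^{v/2}}\,dv\nonumber\\
&=(2\pi+o(1))\sqrt\mu\,s\varphi(s/2)\sqrt{\alpha_i\alpha_{i+1}}.\label{e:G}
\end{align}
Here we used dominated convergence and $\int dv/(2\cosh(v/2))=\pi$. Note that
\begin{equation}\label{e:xi}
\sqrt\mu\,s\varphi(s/2)=u\,(s/\Lambda)\,e^{-\xi_i-2\xi_i^2/\Lambda^2}.
\end{equation}
Since $w_iw_{i+1}/(w_i+w_{i+1})$ increases in both weights, we also have $G_i=O(u)$ whenever $s_i=\Lambda$, for all allowed lengths.

\paragraph{Step 3: complex parameters.}
Let $\mathcal B$ be the box defined by $|\alpha_j-1|\le1/10$ and $|\xi_j|\le2$ for all $j$. To control second derivatives, we extend the estimates to complex coordinates, each within $1/100$ of its range in $\mathcal B$. Keep $x_i=0$, integrate over cell $j$ along the segment $x_j+a_j[-1/2,1/2]$, and take $y=ts$ with $0\le t\le1$. The integrand of $E_i^{(n)}$ is $m_2-m_1^2/m_0$, where $m_l$ is the integral of $x^l\varphi(y-x)$ over the $2n$ cells.

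We have $|\operatorname{Im}s^2|/2\le0.04+o(1)$. So $w_i$ and $w_{i+1}$ have arguments at most $1/10$ in absolute value, and
\[
|w_i+w_{i+1}|\ge\tfrac12(|w_i|+|w_{i+1}|)\ge\mu^2 .
\]
The last inequality holds because one of $t$ and $1-t$ is at most $1/2$. On the cells $i-n$ and $i+n+1$, with $n\ge1$, we have $|\operatorname{Re}(y-x)|\ge n(\Lambda-1)$ and $|\operatorname{Im}(y-x)|\le n$. Thus $|\varphi(y-x)|\le\mu^{(4-o(1))n^2}$ there.

It follows that, for every $n$, $m_0\ne0$ and $\rho=m_1/m_0=O(\Lambda)$. In particular, $E_i^{(n)}$ is holomorphic. With primes denoting the values for $n+1$,
\[
\frac{(m_1')^2}{m_0'}-\frac{m_1^2}{m_0}=(\rho+\rho')(m_1'-m_1)-\rho\rho'(m_0'-m_0).
\]
Hence (\ref{e:far}) holds on the complex domain.

The computation of $E_i^{(1)}$ also carries over. The identity (\ref{e:split}) is algebraic. The bound on the arguments ensures that the relative errors in $w_i$ and $w_{i+1}$ pass to their sum. The integral of $\varphi$ from $0$ to $s$ is $1/2+O(\mu^3)$, and that of $|\varphi|$ is $O(1)$. In (\ref{e:G}), the path of $v$ has imaginary part at most $1/20$ and slope tending to zero, and the integrand is $O(e^{-|\operatorname{Re}v|/2})$. So, uniformly on the complex domain,
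\begin{equation}\label{e:cplx}
E_i^{(1)}=\tfrac13\mu^{3/2}(\alpha_i^3+\alpha_{i+1}^3)+2\pi u\sqrt{\alpha_i\alpha_{i+1}}\,e^{-\xi_i}+o(u).
\end{equation}

\paragraph{Step 4: the best periodic array is constant.}
Write $E(a,s)$ for $E_i$ when all lengths equal $a$ and all spacings equal $s$. Define
\begin{equation}\label{e:kappa}
\kappa=\max\Big\{\frac{\mu a-E(a,s)}s:\ 0\le a\le3\sqrt\mu,\ \Lambda-1\le s\le2\Lambda\Big\}.
\end{equation}
We have $a^3/12-\mu a=\mu^{3/2}(\frac23\alpha^3-2\alpha)$, whose unique minimum is $-\frac43\mu^{3/2}$, at $\alpha=1$. By (\ref{e:far}) and (\ref{e:E1}), with the trial point $(2\sqrt\mu,\Lambda)$,
\[
\kappa=(\tfrac43+o(1))\mu^{3/2}/\Lambda,\qquad\text{so}\qquad
\kappa(s_i-\Lambda)=(\tfrac{16}3+o(1))\,u\,\xi_i .
\]
For arrays whose lengths and spacings have period $k$, consider
\[
\mathcal H=\sum_{i=1}^k(E_i-\mu a_i+\kappa s_i).
\]
We claim that, for small $\mu$ and all $k\ge1$, $\mathcal H$ has a unique minimizer. A minimizer exists by compactness. We first show that every minimizer lies in $\mathcal B$.

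For each $n$, changing at most three coordinates affects $O(n)$ of the terms $E_i^{(n+1)}-E_i^{(n)}$. By (\ref{e:far}), it changes $\sum_i(E_i-E_i^{(1)})$ by $O(\mu^3)=o(u)$. It also affects only $O(1)$ of the error terms in (\ref{e:E1}).

In a minimizer, replace $(s_{i-1},a_i,s_i)$ by $(\Lambda,2\sqrt\mu,\Lambda)$. The old values of $G_{i-1}$ and $G_i$ are nonnegative, and the new ones are $O(u)$. The spacing terms increase by at most $2\kappa=o(\mu^{3/2})$. Minimality forces $\frac23\alpha_i^3-2\alpha_i\le-\frac43+o(1)$. So $\alpha_i=1+o(1)$ for all $i$.

Next, replace only $s_i$ by $\Lambda$. Minimality gives
\[
G_i/u+(\tfrac{16}3+o(1))\xi_i\le2\pi+o(1).
\]
Since $G_i\ge0$, this implies $\xi_i\le2$. If $\xi_i<0$, then $|\xi_i|\le\Lambda/4$, and (\ref{e:G})--(\ref{e:xi}) give $G_i/u\ge(2\pi-o(1))(1+|\xi_i|)$. As $2\pi>16/3$, we get $\xi_i\ge-o(1)$. So all minimizers lie in $\mathcal B$.

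We now show that $\mathcal H$ is strictly convex on $\mathcal B$. Suppose that a function is holomorphic and bounded by $\varepsilon$ on the domain of Step 3. By Cauchy's estimate, its second derivative on $\mathcal B$ in a direction $\zeta$ is $O(\varepsilon\max_j|\zeta_j|^2)$, where the maximum is over the coordinates on which it depends. Apply this to the error in (\ref{e:cplx}) and to each difference in (\ref{e:far}), and sum over $i$ and $n$. The total is at most
\[
\Big(o(u)+O\Big(\sum_nn\mu^{3n}\Big)\Big)\|\zeta\|_2^2=o(u)\|\zeta\|_2^2 .
\]
Thus the Hessian of $\mathcal H/u$ differs by $o(1)$, in operator norm, from that of
\[
\sum_{i=1}^k\Big(\tfrac23\Lambda^2\alpha_i^3+2\pi\sqrt{\alpha_i\alpha_{i+1}}\,e^{-\xi_i}\Big).
\]
In the direction $\zeta=(\zeta_\alpha,\zeta_\xi)$, the latter Hessian is at least
\[
(3\Lambda^2-C)\|\zeta_\alpha\|_2^2-C\|\zeta_\alpha\|_2\|\zeta_\xi\|_2+c\|\zeta_\xi\|_2^2\ge\tfrac c2\|\zeta\|_2^2
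\]
for small $\mu$, with absolute constants $c,C>0$. This proves strict convexity, and hence the claim.

Since $\mathcal H$ is invariant under cyclic shifts, its unique minimizer is a constant array. By (\ref{e:kappa}),
\begin{equation}\label{e:H}
\mathcal H\ge0\quad\text{for every periodic array.}
\end{equation}

\paragraph{Step 5: conclusion.}
For (i), let $A=I\cap\{r<\mu\}$, and suppose that it is nonempty. By Step 1, it is a finite union of cells. Insert cells of length zero so that all spacings lie in $[\Lambda-1,2\Lambda]$. Number the cells $1,\dots,k$, and repeat them periodically with $s_k=\Lambda$. Then $\sum_{i=1}^ks_i\le|I|+\Lambda$. By monotonicity of $c_A$, (\ref{e:far}) and (\ref{e:H}),
\[
\int_Ar\ge\sum_{i=1}^{k-1}E_i^{(\min\{i,k-i\})}\ge\sum_{i=1}^kE_i-C'_\mu\ge\mu|A|-\kappa(|I|+\Lambda)-C'_\mu ,
\]
where $C'_\mu$ depends only on $\mu$. This is (i).

The case $k=1$ of Step 4 shows that the maximizer $(a,s)$ in (\ref{e:kappa}) is unique. The objective and the compact domain vary continuously with $\mu$, so the maximizer does too. For $A=[0,a]+s\mathbb Z$, let $\gamma(y)$ be the point attaining $c_A(y)$. Then $\gamma(y)-y$ is continuous with period $s$, so the risk is bounded and has period $s$. Unfolding the integral gives $\int_0^ar=\int_0^sc_A=E(a,s)=\mu a-\kappa s$. This is (ii).

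At the maximizer, $\alpha=1+o(1)$. By (\ref{e:far}) and (\ref{e:cplx}), $\xi$ minimizes $2\pi e^{-\xi}+\frac{16}3\xi+o(1)$ on $[-2,2]$. Hence $e^{-\xi}\to8/(3\pi)$. Also, $\mu/\Lambda^2=(1+o(1))a^2/(4s^2)$. The first formula in (iii) now follows from (\ref{e:xi}). The second follows from $\mu-\kappa s/a=E(a,s)/a$ and $E(a,s)=a^3/12+(\frac{16}3+o(1))u$. \qed

\begin{thebibliography}{99}
\bibitem{WZ} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, 1976.
\bibitem{ZSE} R. Zamir, S. Shamai and U. Erez, ``Nested linear/lattice codes for structured multiterminal binning,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{Ser} S. D. Servetto, ``Lattice quantization with side information: codes, asymptotics, and applications in sensor networks,'' arXiv:cs/0611002.
\bibitem{LCLX} Z. Liu, S. Cheng, A. D. Liveris and Z. Xiong, ``Slepian--Wolf coded nested lattice quantization for Wyner--Ziv coding: high-rate performance analysis and code design,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
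\bibitem{OBE} E. Ozyilkan, J. Ball\'e and E. Erkip, ``Neural distributed compressor discovers binning,'' arXiv:2310.16961.
\bibitem{AVRR} E. Akyol, K. Viswanatha, K. Rose and T. Ramstad, ``On zero delay source-channel coding,'' arXiv:1302.3660.
\bibitem{RRAG} D. Rebollo-Monedero, S. Rane, A. Aaron and B. Girod, ``High-rate quantization and transform coding with side information at the decoder,'' \emph{Signal Processing}, vol. 86, 2006.
\bibitem{TLB} Z. Tu, T. J. Li and R. S. Blum, ``On scalar quantizer design with decoder side information,'' \emph{Proc. CISS}, 2006.
\bibitem{NT} J. Nayak and E. Tuncel, ``Low-delay quantization for source coding with side information,'' \emph{Proc. IEEE ISIT}, 2008.
\bibitem{CT} X. Chen and E. Tuncel, ``Low-delay prediction- and transform-based Wyner--Ziv coding,'' \emph{IEEE Trans. Signal Process.}, vol. 59, 2011.
\bibitem{RM} A. Reani and N. Merhav, ``Data processing bounds for scalar lossy source codes with side information at the decoder,'' arXiv:1209.2066.
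\bibitem{ZZ73} J. Ziv and M. Zakai, ``On functionals satisfying a data-processing theorem,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.
\bibitem{ZZ69} J. Ziv and M. Zakai, ``Some lower bounds on signal parameter estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 15, 1969.
\bibitem{BL} L. D. Brown and M. G. Low, ``A constrained risk inequality with applications to nonparametric functional estimation,'' \emph{Ann. Statist.}, vol. 24, 1996.
\bibitem{GR} C. S. Gardner and C. Radin, ``The infinite-volume ground state of the Lennard-Jones potential,'' \emph{J. Stat. Phys.}, vol. 20, 1979.
\bibitem{Pre} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol. 34, 1973.
\bibitem{LYZ} E. Lutwak, D. Yang and G. Zhang, ``Cram\'er--Rao and moment-entropy inequalities for R\'enyi entropy and generalized Fisher information,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
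\bibitem{KZ} Y. Kochman and R. Zamir, ``Joint Wyner--Ziv/dirty-paper coding by modulo-lattice modulation,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{GL} S. Graf and H. Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Lecture Notes in Mathematics 1730, Springer, 2000.
\bibitem{Ren} A. R\'enyi, ``On the dimension and entropy of probability distributions,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 10, 1959.
\bibitem{GLL} R. M. Gray, T. Linder and J. Li, ``A Lagrangian formulation of Zador's entropy-constrained quantization theorem,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{McK} A. L. McKellips, ``Simple tight bounds on capacity for the peak-limited discrete-time channel,'' \emph{Proc. IEEE ISIT}, 2004. See also A. Thangaraj, G. Kramer and G. B\"ocherer, ``Capacity bounds for discrete-time, amplitude-constrained, additive white Gaussian noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
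\end{thebibliography}
\end{document}
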